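# SECOND-ORDER EPI-DERIVATIVES OF CONVEX INTEGRAL FUNCTIONALS UNDER LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do proved that twice epi-differentiability passes from a convex integrand to its integral on $L^p$. We extend this theorem to closed affine subspaces of $L^p$, $1\le p<\infty$, and determine the subspaces on which it holds: they are those whose annihilator satisfies a Fatou inequality. Integrands of one real variable require neither a constraint qualification nor a Lagrange multiplier. For integrands on $\mathbf R^N$ we assume a multiplier and a qualification, both automatic when there are no constraints. The Fatou inequality holds for two marginal constraints on a product probability space and for martingale constraints with finitely many periods. It fails for three marginal constraints on the unit cube.

The second-order epi-derivatives of Rockafellar [17] govern the sensitivity of convex problems. In a Hilbert space, their existence is equivalent to directional differentiability of the proximal mapping [6], and of the solution maps of more general elliptic variational inequalities [2]. A basic source of such derivatives in infinite dimensions is Do's theorem [6, Theorem 5.5]. It says that, for $1<p<\infty$, a convex integral $I_f$ on $L^p$ is twice epi-differentiable when its integrand is, and that the derivative may be taken under the integral sign. Levy [10], Noll [14], and Loewen and Zheng [11] treated nonconvex integrands. Moussaoui and Seeger [13] allowed $p=1$ and values in a Banach space.

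In these interchange theorems the variable ranges over the whole Lebesgue space, so its values can be adjusted independently at different points. Constraints such as prescribed marginals or conditional expectations remove this freedom. Coupling between points can change the answer: on $H^1_0$, for instance, additional surface terms appear [1]. The closest positive result known to us is due to Wachsmuth [21]. He shows that a set defined by pointwise bounds and finitely many linear constraints is polyhedric, which makes its indicator twice epi-differentiable.

We shall study
$$F=I_f+\delta_{x+V}$$
for an arbitrary closed subspace $V$. The main result, Theorem 5.4, says that Do's theorem persists on $V$ exactly when
$$\xi\in V,\quad v_n\in V^\perp,\quad h\in L^1,\quad \liminf_n v_n\cdot\xi\ge h\ \text{ a.e.}\quad\Longrightarrow\quad \int h\le0 .$$
Under this condition, Theorem 5.1 gives the expected formula at subgradients represented by a multiplier. It assumes a qualification that always holds for $V=L^p$, so it contains Do's theorem. For integrands of one variable, Theorem 4.2 covers every subgradient and needs no qualification. If the condition fails, there is a piecewise linear-quadratic integrand for which the derivative does not exist. Among the consequences are an extension of Wachsmuth's theorem in $L^p$ to infinite families of equality constraints, and the directional differentiability of quadratically regularized transport plans at every square integrable cost.

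In what follows, $(S,\mathscr A,ds)$ is a complete $\sigma$-finite measure space, $1\le p<\infty$, and $q$ is the conjugate exponent. We write $L^p=L^p(S;\mathbf R^N)$. The letter $V$ denotes a closed linear subspace of $L^p$, and $V^\perp\subset L^q$ is its annihilator. We fix a function $\rho>0$ with $\int\rho=1$ and put $P(A)=\int_A\rho$. Convergence in measure refers to $P$ and does not depend on the choice of $\rho$.

## 1. Epi-convergence of integrals

**Definition 1.1.** Functions $\varphi_t$ on a Banach space *Mosco converge* to $\varphi$ as $t\downarrow0$ if, for each sequence $t_n\downarrow0$ and each $\xi$,
$$\liminf\varphi_{t_n}(\xi_n)\ge\varphi(\xi)\quad\text{whenever }\xi_n\to\xi\text{ weakly},\tag{1.1}$$
$$\limsup\varphi_{t_n}(\xi_n)\le\varphi(\xi)\quad\text{for some }\xi_n\to\xi\text{ in norm}.\tag{1.2}$$
On $\mathbf R^N$ this is epi-convergence. Let $F$ be convex and finite at $x$, and let $w\in\partial F(x)$. Put
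$$\Delta_tF(\xi)=\frac2{t^2}\{F(x+t\xi)-F(x)-t\langle w,\xi\rangle\}.$$
Following [6], we call $F$ *twice epi-differentiable at $x$ relative to $w$* if these quotients have a Mosco limit, written $F''_{x,w}$. If this holds at every pair $(x,w)$ in the graph of $\partial F$, then $F$ is *essentially twice epi-differentiable*.

The quotients are convex, nonnegative and zero at the origin. Their limit is in addition closed and positively homogeneous of degree 2.

For a normal integrand $f$ we set $I_f(x)=\int f(s,x(s))\,ds$, with the convention $\infty-\infty=\infty$. The indicator of a set $C$ is $\delta_C$. We use the standard measurability facts of [18, Chapter 14]. In particular, sums and epi-limits of normal integrands are normal, their infima are measurable, and minimizers can be selected measurably where they exist.

A proper convex function on $\mathbf R^N$ is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most 2. Two finite-dimensional results will be needed.

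(E1) *A convex piecewise linear-quadratic function is essentially twice epi-differentiable, and its quotients also converge pointwise to the epi-derivative* (see the formulas in [18, Proposition 13.9]).

(E2) *Let $\varphi_n,\varphi,\psi$ be closed proper convex functions on $\mathbf R^N$. If $\varphi_n$ epi-converges to $\varphi$ and $0\in\operatorname{int}(\operatorname{dom}\varphi-\operatorname{dom}\psi)$, then $\varphi_n+\psi$ epi-converges to $\varphi+\psi$* ([12]; [18, 7.47]).

The next two lemmas are known, and we include their short proofs.

**Lemma 1.2.** *Let $\varphi_t,\varphi:\mathbf R\to[0,\infty]$ vanish at $0$, with $\varphi_t$ convex and $\varphi$ positively homogeneous of degree 2. Then $\varphi_t$ epi-converges to $\varphi$ if and only if it converges pointwise to $\varphi$.*

*Proof.* The point $0$ presents no difficulty. On either half-line, $\varphi_t(r)$ is nondecreasing in $|r|$. Fix $r\ne0$ and $\lambda>1$.

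Under epi-convergence, (1.1) gives $\liminf\varphi_{t_n}(r)\ge\varphi(r)$. A sequence satisfying (1.2) at $\lambda r$ gives $\limsup\varphi_{t_n}(r)\le\lambda^2\varphi(r)$.

Under pointwise convergence, constant sequences satisfy (1.2). If $r_n\to r$, then $\liminf\varphi_{t_n}(r_n)\ge\varphi(r/\lambda)=\lambda^{-2}\varphi(r)$. In both cases let $\lambda\downarrow1$. $\square$

**Lemma 1.3.** *Let $\varphi_n\ge0$ be normal convex integrands with $\varphi_n(s,0)=0$, and let $\varphi_n(s,\cdot)$ epi-converge to $\varphi(s,\cdot)$ for a.e. $s$. If $\xi_n\to\xi$ weakly in $L^p$, then $\liminf I_{\varphi_n}(\xi_n)\ge I_\varphi(\xi)$.*

*Proof.* Put $\varphi_n^k(s,a)=\inf_b\{\varphi_n(s,b)+k|a-b|\}$, and define $\varphi^k$ similarly. These functions are convex and $k$-Lipschitz in $a$, with values in $[0,k|a|]$. The functions being minimized epi-converge and are uniformly coercive. Hence $\varphi_n^k(s,\cdot)\to\varphi^k(s,\cdot)$ pointwise, and therefore uniformly on bounded sets.

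Let $A$ have finite measure. The sequence $(\xi_n)$ is uniformly integrable on $A$, by Hölder's inequality if $p>1$ and by the Dunford–Pettis theorem if $p=1$. Splitting $A$ according to whether $|\xi_n|\le M$, and letting first $n$ and then $M$ tend to infinity, we obtain
$$\int_A|\varphi_n^k(s,\xi_n)-\varphi^k(s,\xi_n)|\,ds\to0 .$$
The functional $\zeta\mapsto\int_A\varphi^k(s,\zeta)\,ds$ is convex and continuous, hence weakly lower semicontinuous. Thus $\liminf I_{\varphi_n}(\xi_n)\ge\int_A\varphi^k(s,\xi)\,ds$. Now let $A\uparrow S$ and $k\uparrow\infty$. $\square$

## 2. The cut-off property

**Definition 2.1.** An element $\xi\in V$ *admits cut-offs* if, whenever $P(A_n)\to0$, there are measurable functions $\theta_n:S\to[0,1]$ such that
$$\theta_n=0\text{ on }A_n,\qquad \theta_n\xi\in V,\qquad\theta_n\to1\text{ in measure}.\tag{2.1}$$
The subspace $V$ has the *cut-off property* if all its elements admit cut-offs.

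By dominated convergence, (2.1) implies $\theta_n\xi\to\xi$ in $L^p$. For $V=L^p$ one can take $\theta_n=1_{S\setminus A_n}$. In general, for fixed $\xi\in V$, put
$$m(A)=\sup\Big\{\int\theta\rho:\ 0\le\theta\le1_{S\setminus A},\ \theta\xi\in V\Big\}.$$
Then $\xi$ admits cut-offs if and only if $P(A_n)\to0$ implies $m(A_n)\to1$.

The dual description below resembles the Fatou closedness conditions of arbitrage theory. Its proof uses a tool from that subject [4, Lemma A1.1]: *for measurable functions $g_n\ge0$, there are $\bar g_n\in\operatorname{conv}\{g_k:k\ge n\}$ converging a.e. to a function with values in $[0,\infty]$.*

**Proposition 2.2.** *For $\xi\in V$ the following are equivalent.*

(a) *$\xi$ admits cut-offs.*

(b) *If $v_n\in V^\perp$, $h\in L^1(S;\mathbf R)$ and $\liminf v_n\cdot\xi\ge h$ a.e., then $\int h\le0$.*

*If they fail, there are $v_n\in V^\perp$, an integrable $h$, and sets $A_n\downarrow\varnothing$ such that*
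$$\int h>0,\qquad h=0\text{ on }\{\xi=0\},\qquad v_n\cdot\xi\ge h\ \text{ a.e. on }S\setminus A_n.\tag{2.2}$$

*Proof.* Suppose (b) fails for $(v_n)$ and $h_0$. Let $\varepsilon=\frac12\int h_0>0$ and $h=(h_0-\varepsilon\rho)1_{\{\xi\ne0\}}$. Since $h_0\le0$ a.e. on $\{\xi=0\}$, we have $\int h\ge\varepsilon$. The sets
$$A_n=\{v_k\cdot\xi<h\text{ for some }k\ge n\}$$
decrease to a null set, which we remove from each of them. This gives (2.2). Functions $\theta_n$ satisfying (2.1) would yield
$$0=\int\theta_n\,v_n\cdot\xi\ge\int\theta_nh\to\int h>0 .$$
Thus (a) fails.

For the converse we first show that
$$m(A)=\inf_{v\in V^\perp}\int_{S\setminus A}(\rho-v\cdot\xi)^+.\tag{2.3}$$
The set $\{0\le\theta\le1_{S\setminus A}\}$ is convex and weak\* compact in $L^\infty$. The function $(\theta,v)\mapsto\int\theta(\rho-v\cdot\xi)$ is affine in each variable, weak\* continuous in $\theta$ and norm continuous in $v$. Its infimum over $v\in V^\perp$ is $\int\theta\rho$ if $\theta\xi\in V$, and $-\infty$ otherwise. Its maximum over $\theta$ is the integral in (2.3). The minimax theorem [20] therefore gives (2.3).

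Suppose now that (a) fails. After passing to a subsequence, we have sets with $\sum P(A_n)<\infty$ and $m(A_n)<c<1$. By (2.3) there are $v_n\in V^\perp$ such that
$$g_n=1_{S\setminus A_n}(\rho-v_n\cdot\xi)^+$$
has integral at most $c$. Take convex combinations $\bar g_n$ of the tails converging a.e. to some $g$. Fatou's lemma gives $\int g\le c$.

The same combinations $\bar v_n$ of the $v_k$ satisfy $\bar v_n\cdot\xi\ge\rho-\bar g_n$ outside $\bigcup_{k\ge n}A_k$. By the Borel–Cantelli lemma, $\liminf\bar v_n\cdot\xi\ge\rho-g$ a.e. Since $\int(\rho-g)>0$, (b) fails. $\square$

## 3. Some examples

In this section $ds$ is a probability measure, $\rho=1$, and $E[\,\cdot\mid\mathscr G]$ denotes conditional expectation.

**Lemma 3.1.** *Let $\mathscr G\subset\mathscr H$ be sub-$\sigma$-algebras of $\mathscr A$, let $Z\in L^1(S;\mathbf R^d)$ be $\mathscr H$-measurable, and let $0<\varepsilon<\frac12$. Suppose $A_n\in\mathscr H$ and $P(A_n)\to0$. Then there are $A_n'\in\mathscr G$ with $P(A_n')\to0$, and $\mathscr H$-measurable $\theta_n$ vanishing on $A_n\cup A_n'$ and lying in $[1-2\varepsilon,1]$ elsewhere, such that*
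$$E[\theta_nZ\mid\mathscr G]=(1-\varepsilon)1_{S\setminus A_n'}E[Z\mid\mathscr G].$$

*Proof.* Put $Y=Z/(1+|Z|)$ and
$$H=E[ZY^{T}\mid\mathscr G],\qquad H_n=E[1_{S\setminus A_n}ZY^{T}\mid\mathscr G],\qquad r_n=E[1_{A_n}Z\mid\mathscr G].$$
The matrices are symmetric and positive semidefinite, and $H_n\to H$, $r_n\to0$ in $L^1$. Let $\Pi$ be the $\mathscr G$-measurable orthogonal projection onto $\ker H$. From
$$E\big[\,|\Pi Z|^2/(1+|Z|)\mid\mathscr G\,\big]=\operatorname{tr}(\Pi H\Pi)=0$$
we get $\Pi Z=0$. Consequently $\Pi H_n=0$ and $\Pi r_n=0$.

Where $H_n+\Pi$ is invertible, put $\lambda_n=(1-\varepsilon)(H_n+\Pi)^{-1}r_n$. Let $A_n'$ be the set where this matrix is singular or $|\lambda_n|>\varepsilon$. Since $H+\Pi$ is invertible, $P(A_n')\to0$.

Outside $A_n'$, applying $\Pi$ to $(H_n+\Pi)\lambda_n=(1-\varepsilon)r_n$ gives $\Pi\lambda_n=0$. Hence $H_n\lambda_n=(1-\varepsilon)r_n$. The function
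$$\theta_n=1_{S\setminus(A_n\cup A_n')}(1-\varepsilon+Y\cdot\lambda_n)$$
then has the required properties. $\square$

**Example 3.2** (Conditional constraints). Let $\mathscr G_1\subset\dots\subset\mathscr G_\ell$ be sub-$\sigma$-algebras, and let $M_1,\dots,M_\ell$ be matrix functions with entries in $L^q$. Then
$$V=\{\xi\in L^p:E[M_k\xi\mid\mathscr G_k]=0,\ k=1,\dots,\ell\}$$
has the cut-off property.

*Proof.* We argue backwards in time, as is customary for martingale measures [3]. Fix $\xi\in V$, $\varepsilon\in(0,\frac12)$, and sets with $P(A_n)\to0$. Put
$$Z=(M_1\xi,\dots,M_\ell\xi),\qquad \mathscr G_{\ell+1}=\mathscr A,\qquad Z_k=E[Z\mid\mathscr G_k],\qquad A_n^{\ell+1}=A_n .$$
For $k=\ell,\dots,1$, apply Lemma 3.1 to $\mathscr G_k\subset\mathscr G_{k+1}$, $Z_{k+1}$ and $A_n^{k+1}$. This produces sets $A_n^k\in\mathscr G_k$ and $\mathscr G_{k+1}$-measurable functions $\theta_n^k$.

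Let $\theta_n=\theta_n^1\cdots\theta_n^\ell$. Since $\theta_n^{k-1}$ vanishes on $A_n^k$, downward induction gives
$$E[\theta_nZ\mid\mathscr G_k]=(1-\varepsilon)^{\ell-k+1}\,\theta_n^1\cdots\theta_n^{k-1}\,1_{S\setminus A_n^k}\,Z_k .$$
The $k$th block of $Z_k$ is zero, so $\theta_n\xi\in V$. Also $\theta_n=0$ on $A_n$, and $\theta_n\ge(1-2\varepsilon)^\ell$ outside $\bigcup_kA_n^k$. Therefore $\liminf m(A_n)\ge(1-2\varepsilon)^\ell$. Let $\varepsilon\downarrow0$. $\square$

This example includes every closed subspace of finite codimension. It also includes the linear constraints defining the martingale densities of an $L^q$ process with finitely many periods.

**Example 3.3** (Two marginals). Let $N=1$, and let $ds=\mu\otimes\nu$ be a product of probability measures on $S_1\times S_2$. Then
$$V=\Big\{\xi\in L^p:\int\xi(s_1,\cdot)\,d\mu(s_1)=0,\ \int\xi(\cdot,s_2)\,d\nu(s_2)=0\Big\}$$
has the cut-off property.

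*Proof.* If $E_1,E_2$ are the two averaging operators, $V$ is the range of the projection $(I-E_1)(I-E_2)$. Thus $V^\perp$ consists of the functions $v=a(s_1)-b(s_2)$ with $a,b\in L^q$. Truncating both potentials at common levels is a familiar device in transport theory [19]. Here we keep a neighborhood of each of many quantiles.

Fix such a $v$, an integer $k\ge1$, and $M>0$. Let $c_1\le\dots\le c_k$ be quantiles of $a$ of orders $j/(k+1)$. Every component of $\mathbf R\setminus\{c_1,\dots,c_k\}$ has probability at most $1/k$ under the law of $a$. Let $\Phi(r)$ be the length of
$$(-\infty,r]\cap\bigcup_j[c_j-M,c_j+M],$$
and put $\tilde v=\Phi(a)-\Phi(b)\in V^\perp$. Then $\tilde v$ lies between $0$ and $v$, and $|\tilde v|\le2kM$.

Let $B$ be the set where $a(s_1)$ and $b(s_2)$ belong to the same component. By Fubini's theorem, $P(B)\le1/k$. Outside $B$, the closed interval between these two numbers contains some $c_j$, so $|\tilde v|\ge\min\{|v|,M\}$. Considering separately the two signs of $v\xi$, we find for $\xi\in V$ that
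$$\tilde v\xi\ge\max\big\{\min\{v\xi,M|\xi|\},\,-2kM|\xi|\big\}-M|\xi|1_B .\tag{3.1}$$
The left side has integral zero.

Now let $\liminf v_n\xi\ge h$ with $v_n\in V^\perp$ and $h$ integrable. Apply (3.1) to each $v_n$. The maximum in (3.1) has an integrable lower bound independent of $n$, so Fatou's lemma gives
$$\int\min\{h,M|\xi|\}\le M\sup_{P(B)\le1/k}\int_B|\xi| .$$
Let $k\to\infty$ and then $M\to\infty$. Since $h\le0$ a.e. on $\{\xi=0\}$, we obtain $\int h\le0$. Proposition 2.2 applies. $\square$

Three-way tables can encode arbitrary finite linear systems [5]. The next example encodes an infinite recursion in the same spirit.

**Example 3.4** (Three marginals). The space $V$ of functions in $L^p([0,1]^3;\mathbf R)$ whose three one-dimensional marginals vanish does not have the cut-off property.

*Proof.* Divide $[0,1)$ into intervals $J_k$, $k\ge-1$, of lengths $1/((k+2)(k+3))$. For $k\ge0$ consider the disjoint boxes
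$$B_k=J_k\times J_{k-1}\times J_{k-1},\qquad B_k'=J_k\times J_k\times J_{-1},\qquad B_k''=J_k\times J_{-1}\times J_k .$$
Let $\xi$ be constant on each box, with respective integrals $2^{-k},-2^{-k-1},-2^{-k-1}$, and let it vanish elsewhere. The volumes decay polynomially, so $\xi$ is bounded. Each marginal is constant on each $J_k$ and has integral zero there. For the second and third marginals on $J_{-1}$, this is the identity $1-\sum_{k\ge0}2^{-k-1}=0$. Thus $\xi\in V$.

Suppose $\theta\ge0$ and $\theta\xi\in V$, and let $r_k,r_k',r_k''$ be the integrals of $\theta\xi$ over the three boxes. The marginal conditions give
$$r_k+r_k'+r_k''=0,\qquad r_{k+1}+r_k'=0,\qquad r_{k+1}+r_k''=0 .$$
Hence $r_k=2r_{k+1}$. If $\theta=0$ on $B_n$, then $r_0=0$, so $\theta=0$ a.e. on $B_0$. Therefore (2.1) is impossible for $A_n=B_n$. $\square$

Gradient fields on the unit square also lack the cut-off property. If $\theta e_1$ is a gradient, then $\theta$ does not depend on $s_2$. It therefore vanishes identically as soon as it vanishes on a horizontal strip.

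## 4. Integrands of one variable

In this section $N=1$, the subspace $V$ has the cut-off property, and $f$ is a normal proper convex integrand. We assume that $F=I_f+\delta_{x+V}$ is finite at $x$, and we fix an arbitrary $w\in\partial F(x)$. It need not belong to $\partial I_f(x)+V^\perp$; see Remark 4.6.

Put
$$g(s,r)=f(s,x(s)+r)-f(s,x(s))-w(s)r,\qquad g'(s;r)=\lim_{t\downarrow0}g(s,tr)/t\in[-\infty,\infty].$$
The subgradient inequality says that $I_g\ge0$ on $V$. On the convex cone
$$R=\{\xi\in V:I_g(t\xi)<\infty\text{ for some }t>0\},$$
the function $G(\xi)=\lim_{t\downarrow0}I_g(t\xi)/t$ is finite, nonnegative and sublinear. By monotone convergence, $g'(\cdot\,;\xi(\cdot))$ is integrable for $\xi\in R$, and
$$G(\xi)=\int g'(s;\xi(s))\,ds .\tag{4.1}$$
We define the *critical cone* by
$$C=\operatorname{cl}R_0,\qquad R_0=\{\xi\in R:G(\xi)=0\}=\{\xi:F'(x;\xi)=\langle w,\xi\rangle\}.$$

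The following lemma takes the place of a multiplier. Its first step is the device, familiar from network flows [16], of splitting a direction into two directions with the same signs.

**Lemma 4.1.** *Let $\xi_k\in R$, $\xi_k\to\xi$ in norm, and $G(\xi_k)\to0$. Whenever $P(A_n)\to0$, there are $\theta_n:S\to[0,1]$ satisfying (2.1) with $\theta_n\xi\in R_0$. In particular, $\xi\in C$.*

*Proof.* Suppose $\zeta\in R$, $\gamma:S\to[0,1]$ is measurable, and $\gamma\zeta\in V$. Convexity gives $g(s,t\gamma\zeta)\le g(s,t\zeta)^+$, and likewise with $1-\gamma$. Hence both $\gamma\zeta$ and $(1-\gamma)\zeta$ belong to $R$. By (4.1), $G(\zeta)=G(\gamma\zeta)+G((1-\gamma)\zeta)$. Both terms are nonnegative, so
$$\gamma\zeta\in R,\qquad 0\le G(\gamma\zeta)\le G(\zeta).\tag{4.2}$$

Passing to a subsequence, assume $\xi_k\to\xi$ a.e. The sets
$$B_n=\{s:\xi(s)\ne0\text{ and }\xi_k(s)/\xi(s)<\tfrac12\text{ for some }k\ge n\}$$
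satisfy $P(B_n)\to0$. Choose cut-offs $\theta_n$ of $\xi\in V$ for the sets $A_n\cup B_n$. For $k\ge n$ we can write $\frac12\theta_n\xi=\gamma\xi_k$ with $0\le\gamma\le1$. By (4.2), $\theta_n\xi\in R$ and $G(\theta_n\xi)\le2G(\xi_k)$. Letting $k\to\infty$ gives $\theta_n\xi\in R_0$. $\square$

**Theorem 4.2.** *In the setting of this section, suppose that for a.e. $s$ the function $f(s,\cdot)$ is twice epi-differentiable at $x(s)$ relative to each of its subgradients there, if it has any. Then for a.e. $s$ the limit*
$$\kappa(s,r)=\lim_{t\downarrow0}\frac2{t^2}\{f(s,x(s)+tr)-f(s,x(s))-tf'(s,x(s);r)\}$$
*exists in $[0,\infty]$ whenever the directional derivative $f'(s,x(s);r)$ is finite. Put $\kappa(s,r)=\infty$ otherwise. The function $F$ is twice epi-differentiable at $x$ relative to $w$, and*
$$F''_{x,w}(\xi)=\int\kappa(s,\xi(s))\,ds+\delta_C(\xi).\tag{4.3}$$

*Proof.* Let $\psi_t(s,r)=2t^{-2}\{g(s,tr)-tg'(s;r)\}$ if $g'(s;r)$ is finite, and let $\psi_t(s,r)=\infty$ otherwise. On each closed half-line issuing from $0$, this function of $r$ is closed, convex, nonnegative and zero at $0$. It is therefore closed and convex on $\mathbf R$, and $\psi_t$ is a normal integrand.

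If $f'(s,x(s);1)$ is finite, it is a subgradient of $f(s,\cdot)$ at $x(s)$. For $r\ge0$, $\psi_t(s,r)$ is then the second-order quotient relative to this subgradient, so it converges by Lemma 1.2. The negative half-line is treated in the same way. Thus $\psi_t(s,\cdot)\to\kappa(s,\cdot)$ pointwise. The limit is positively homogeneous of degree 2, so Lemma 1.2 also gives epi-convergence.

By (4.1), for every $t>0$,
$$\Delta_tF(\xi)=\frac2tG(\xi)+I_{\psi_t}(\xi)\quad(\xi\in R),\qquad\Delta_tF(\xi)=\infty\quad(\xi\notin R).\tag{4.4}$$

To prove (1.1), let $t_n\downarrow0$ and $\xi_n\to\xi$ weakly. We may pass to a subsequence realizing the lower limit and assume that $\Delta_{t_n}F(\xi_n)$ is bounded. Then $\xi_n\in R$ and $G(\xi_n)\to0$. By Mazur's theorem, some $\zeta_k\in\operatorname{conv}\{\xi_n:n\ge k\}$ converge in norm to $\xi$. Sublinearity gives $G(\zeta_k)\to0$, so $\xi\in C$ by Lemma 4.1. Moreover, (4.4) and Lemma 1.3 give $\liminf\Delta_{t_n}F(\xi_n)\ge I_\kappa(\xi)$.

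To prove (1.2), it is enough to consider $\xi\in C$ with $I_\kappa(\xi)<\infty$. The sets
$$A_n=\{s:\psi_{t_n}(s,\xi(s))>\kappa(s,\xi(s))+\rho(s)\}$$
satisfy $P(A_n)\to0$. Since $\xi$ is a limit of elements of $R_0$, Lemma 4.1 supplies cut-offs for these sets with $\theta_n\xi\in R_0$. Then $\theta_n\xi\to\xi$, and
$$\Delta_{t_n}F(\theta_n\xi)=I_{\psi_{t_n}}(\theta_n\xi)\le\int\min\{\psi_{t_n}(s,\xi),\ \kappa(s,\xi)+\rho\}\,ds\longrightarrow I_\kappa(\xi)$$
by dominated convergence. $\square$

**Corollary 4.3.** *Let $N=1$, let $V$ have the cut-off property, and let $f(s,\cdot)$ be essentially twice epi-differentiable for a.e. $s$. If $x_0\in L^p$ and $F=I_f+\delta_{x_0+V}$ is proper, then $F$ is essentially twice epi-differentiable. If $F$ is also closed and $p>1$, then $\partial F$ is proto-differentiable at every point of its graph. If moreover $p=2$, the proximal mapping of $F$ has one-sided directional derivatives everywhere.*

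*Proof.* The first assertion follows from Theorem 4.2. For a closed proper convex function, twice epi-differentiability implies the second assertion in reflexive spaces and the third in Hilbert spaces [6, Theorems 3.9 and 4.3]. $\square$

A closed convex set $K$ is *polyhedric* [9] if
$$T_K(x)\cap w^\perp=\operatorname{cl}\big(\mathbf R_+(K-x)\cap w^\perp\big)$$
for all $x\in K$ and $w\in N_K(x)$, where $T_K$ and $N_K$ are the tangent and normal cones.

**Corollary 4.4.** *Let $N=1$, let $V$ have the cut-off property, and let $\alpha,\beta:S\to[-\infty,\infty]$ be measurable. If $K=\{y\in x_0+V:\alpha\le y\le\beta\}$ is nonempty, it is polyhedric, and for $x\in K$,*
$$T_K(x)=\{\xi\in V:\xi\ge0\text{ a.e. on }\{x=\alpha\},\ \xi\le0\text{ a.e. on }\{x=\beta\}\}.\tag{4.5}$$

*Proof.* Take for $f(s,\cdot)$ the indicator of the real interval between $\alpha(s)$ and $\beta(s)$. Then $R=\mathbf R_+(K-x)$ and $G(\xi)=-\langle w,\xi\rangle$. An element of $T_K(x)\cap w^\perp$ is a limit of $\xi_k\in R$ with $G(\xi_k)\to0$. By Lemma 4.1 it lies in $\operatorname{cl}(R\cap w^\perp)$. The opposite inclusion is immediate.

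In (4.5), the inclusion of the left side in the right is clear. For $\xi$ in the right side, the sets $A_n=\{x+\xi/n\notin[\alpha,\beta]\}$ satisfy $P(A_n)\to0$. Cut-offs for them give $x+\theta_n\xi/n\in K$, so $\xi\in T_K(x)$. $\square$

**Example 4.5** (Quadratically regularized transport). Take $V$ from Example 3.3 with $p=2$. The set $K=\{y\in1+V:y\ge0\}$ consists of the square integrable densities of couplings of $\mu$ and $\nu$. For $\varepsilon>0$ and $c\in L^2$, let $y(c)$ minimize $\langle c,y\rangle+\frac\varepsilon2\|y\|^2$ over $K$. Then for all $c,c'\in L^2$,
$$y(c+tc')=y(c)+t\operatorname{proj}_C(-c'/\varepsilon)+o(t)\quad\text{in }L^2\text{ as }t\downarrow0,$$
where
$$C=\{\xi\in V:\xi\ge0\text{ a.e. on }\{y(c)=0\},\ \langle c+\varepsilon y(c),\xi\rangle=0\}.$$

*Proof.* We have $y(c)=\operatorname{proj}_K(-c/\varepsilon)$. For a polyhedric set $K$ and $x=\operatorname{proj}_Ku$, the directional derivative of $\operatorname{proj}_K$ at $u$ is the projection onto $T_K(x)\cap(u-x)^\perp$ ([9]; [6, Example 4.6]). Apply Corollary 4.4. $\square$

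Stability estimates for this problem with Lipschitz costs are given in [8], and its dual optimality conditions are linearized in spaces of continuous functions in [7]. Example 4.5 keeps the marginals fixed, but requires no regularity of the marginals, the cost or the optimal support.

**Remark 4.6.** Multipliers can be missing even for two marginals on $[0,1]^2$ with $p=2$. Divide $[0,1)$ into intervals $J_k$ of length $2^{-k}$, $k\ge1$. Put
$$x=\sum_k1_{J_k\times J_k},\qquad w=\sum_k2^{k/2}1_{J_k\times J_k}\in L^2,\qquad f=\delta_{[0,\infty)}.$$
No nonnegative function with the marginals of $x$ has more mass than $x$ on $J_k\times J_k$. Hence $w\in\partial F(x)$. Every element of $\partial I_f(x)$ vanishes on these squares. Thus $w\in\partial I_f(x)+V^\perp$ would require $a(s_1)-b(s_2)=2^{k/2}$ on $J_k\times J_k$, with $a,b\in L^2$. This forces $\int_{J_k}(a^2+b^2)\ge\frac12$ for every $k$, which is impossible.

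## 5. Integral functionals on subspaces

We return to arbitrary $N$. Let $f$ be a normal proper convex integrand, and let $x\in L^p$ and $z\in L^q$ satisfy the following hypothesis.

(H) *$I_f(x)$ is finite. For a.e. $s$, $z(s)\in\partial f(s,x(s))$ and $f(s,\cdot)$ is twice epi-differentiable at $x(s)$ relative to $z(s)$.*

The pointwise inclusion is equivalent to $z\in\partial I_f(x)$ [15, Corollary 3E], so (H) is the hypothesis of Do's theorem. Write $\varphi_t(s,\cdot)$ for the corresponding quotients and $\varphi(s,\cdot)=f''_{x(s),z(s)}(s,\cdot)$ for their limit. We shall assume one of the following two qualifications.

(Q1) *For a.e. $s$, $\varphi_t(s,\cdot)$ also converges pointwise to $\varphi(s,\cdot)$.*

(Q2) *There is a measurable field of linear subspaces $D(s)\subset\mathbf R^N$, all of whose $L^p$ selections belong to $V$, and there is $\xi_0\in V$ such that*
$$I_\varphi(\xi_0)<\infty,\qquad \xi_0(s)\in\operatorname{int}\big(\operatorname{dom}\varphi(s,\cdot)+D(s)\big)\ \text{ a.e.}$$

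Condition (Q1) always holds when $N=1$, by Lemma 1.2, and for piecewise linear-quadratic integrands, by (E1). Condition (Q2) holds with $\xi_0=0$ when $V=L^p$, by taking $D=\mathbf R^N$. It also holds for any $V$ when $\varphi$ is finite-valued, by taking $D=\{0\}$.

**Theorem 5.1.** *Let $V$ have the cut-off property. Assume* (H)*, and either* (Q1) *or* (Q2)*. Then for every $v\in V^\perp$, the function $F=I_f+\delta_{x+V}$ is twice epi-differentiable at $x$ relative to $z+v$, and*
$$F''_{x,z+v}(\xi)=\int f''_{x(s),z(s)}(s,\xi(s))\,ds+\delta_V(\xi).\tag{5.1}$$

*Proof.* The quotient of $F$ is $I_{\varphi_t}+\delta_V$. Since $V$ is weakly closed, (1.1) follows from Lemma 1.3. To prove (1.2), fix $t_n\downarrow0$ and $\xi\in V$ with $I_\varphi(\xi)<\infty$. Under (Q1) we put $D(s)=\{0\}$.

Suppose first that for a.e. $s$,
$$\limsup\varphi_{t_n}(s,\xi(s)+y_n)\le\varphi(s,\xi(s))\quad\text{for some }y_n\in D(s)\text{ with }y_n\to0.\tag{5.2}$$
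Then the measurable functions
$$d_n(s)=\inf_{y\in D(s)}\Big\{|y|^p+\big(\varphi_{t_n}(s,\xi(s)+y)-\varphi(s,\xi(s))\big)^+\Big\}$$
tend to zero a.e. Thus $A_n=\{d_n>\rho\}$ satisfies $P(A_n)\to0$, and $e_n=\int\min\{d_n,\rho\}\to0$. Outside $A_n$ choose a measurable minimizer $y_n(s)$, which exists by coercivity. Put $y_n=0$ on $A_n$.

Let $\theta_n$ be cut-offs of $\xi$ for $A_n$, and set $\xi_n=\theta_n(\xi+y_n)$. The function $\theta_ny_n$ is a selection of $D$ with $\|\theta_ny_n\|_p^p\le e_n$. Hence $\xi_n\in V$ and $\xi_n\to\xi$. On $A_n$ we have $\varphi_{t_n}(s,\xi_n)=0$. Elsewhere, convexity gives
$$\varphi_{t_n}(s,\xi_n)\le\theta_n\,\varphi_{t_n}(s,\xi+y_n)\le\varphi(s,\xi)+d_n .$$
Therefore $I_{\varphi_{t_n}}(\xi_n)\le I_\varphi(\xi)+e_n$, which proves (1.2) at $\xi$. Under (Q1), condition (5.2) holds with $y_n=0$, and we are done.

Under (Q2), put $\xi^\lambda=(1-\lambda)\xi+\lambda\xi_0$ for $0<\lambda<1$. For a.e. $s$, the point $\xi^\lambda(s)$ belongs to $\operatorname{dom}\varphi(s,\cdot)$ and to the interior of $\operatorname{dom}\varphi(s,\cdot)+D(s)$. Applying (E2) with the indicator of $\xi^\lambda(s)+D(s)$ gives (5.2) for $\xi^\lambda$. Thus (1.2) holds at $\xi^\lambda$. Finally, $\xi^\lambda\to\xi$ as $\lambda\downarrow0$, and
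$$I_\varphi(\xi^\lambda)\le(1-\lambda)I_\varphi(\xi)+\lambda I_\varphi(\xi_0).$$
A diagonal sequence gives (1.2) at $\xi$. $\square$

**Remark 5.2.** For $N\ge2$ some qualification is needed even when $S$ is a single point. Let $f$ be the indicator of $\{a\in\mathbf R^2:a_2\ge a_1^2\}$, let $V=\mathbf R\times\{0\}$, and let $x=z=0$. Then $F''_{0,0}=\delta_{\{0\}}$, whereas the right side of (5.1) is $\delta_V$.

We now show that, without the cut-off property, the derivative itself may fail to exist.

**Proposition 5.3.** *Suppose $V$ does not have the cut-off property. Then there is a normal integrand $f\ge0$, with $f(s,0)=0$ and $f(s,\cdot)$ convex and piecewise linear-quadratic for every $s$, such that $F=I_f+\delta_V$ is not twice epi-differentiable at $0$ relative to $0$. Its quotients do not even epi-converge in the norm topology.*

*Proof.* Choose $\xi\in V$ without cut-offs, and take $v_n,h,A_n$ as in (2.2), with finite-valued representatives. Put $u_n=1_{A_n}|v_n\cdot\xi|$, an integrable function. Choose $\varepsilon_n\in(0,1)$ with $\varepsilon_n\|u_n\|_1\to0$. Starting from $\tau_0=1$, choose inductively $t_n>0$ and $\tau_n$ so that
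$$t_n\le\tfrac12\tau_{n-1},\qquad t_n\|u_n\|_1\le2^{-n}\tau_{n-1},\qquad\tau_n=\varepsilon_nt_n .$$
Let $f(s,\cdot)=\infty$ outside the ray $\mathbf R_+\xi(s)$. On the ray put
$$f(s,r\xi(s))=\tfrac14h^-(s)r^2+\tfrac12\sum_{n\ge1}t_nu_n(s)(r-\tau_n)^+,\qquad r\ge0 .$$
The right side vanishes where $\xi(s)=0$, so the definition is consistent. Since $A_n\downarrow\varnothing$, the sum has finitely many nonzero terms for each $s$. Thus $f$ is a normal integrand of the stated kind, and $0\in\partial F(0)$.

The quotient $\Delta_tF$ can be finite only at functions $\theta\xi\in V$ with $\theta\ge0$. For these,
$$\Delta_tF(\theta\xi)=\frac12\int h^-\theta^2+\sum_{n\ge1}\frac{t_n}t\int u_n\Big(\theta-\frac{\tau_n}t\Big)^+.\tag{5.3}$$

Take first $t=\tau_k$ and $\theta=1$. The terms with $n\le k$ vanish, and the $n$th term is at most $2^{-n}$ for $n>k$. Consequently
$$\lim_k\Delta_{\tau_k}F(\xi)=\frac12\int h^- .\tag{5.4}$$

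Next let $\xi_n\to\xi$ in norm. We claim that
$$\liminf_n\Delta_{t_n}F(\xi_n)\ge\frac12\int h^-+\int h .\tag{5.5}$$
We need only consider indices for which the quotient is finite. For them $\xi_n=\theta_n\xi\in V$ with $\theta_n\ge0$, and $h^-\theta_n^2$ is integrable. Setting $\theta_n=1$ on $\{\xi=0\}$, we have $\theta_n\to1$ in measure. Since $\int\theta_n\,v_n\cdot\xi=0$, (2.2) yields
$$\int u_n\theta_n\ge\int_{S\setminus A_n}\theta_n\,v_n\cdot\xi\ge\int_{S\setminus A_n}\theta_nh^+-\int\theta_nh^- .$$
Keep only the $n$th term of the sum in (5.3), and use $\frac12\theta^2-\theta\ge-\frac12$. This gives
$$\Delta_{t_n}F(\xi_n)\ge\int_{S\setminus A_n}\theta_nh^+-\frac12\int h^--\varepsilon_n\|u_n\|_1 .$$
By Fatou's lemma, the lower limit is at least $\int h^+-\frac12\int h^-$. This is (5.5).

An epi-limit would have value at most $\frac12\int h^-$ at $\xi$, by (5.4) and (1.1). By (5.5) and (1.2), its value would be at least $\frac12\int h^-+\int h$. These bounds are incompatible because $\int h>0$. $\square$

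**Theorem 5.4.** *Let $1\le p<\infty$, and let $V$ be a closed subspace of $L^p(S;\mathbf R^N)$. The following are equivalent.*

(a) *$V$ has the cut-off property.*

(b) *Whenever $\xi\in V$, $v_n\in V^\perp$, $h$ is integrable and $\liminf v_n\cdot\xi\ge h$ a.e., one has $\int h\le0$.*

(c) *For all $f,x,z$ satisfying* (H) *and either* (Q1) *or* (Q2)*, the function $I_f+\delta_{x+V}$ is twice epi-differentiable at $x$ relative to every element of $z+V^\perp$, with derivative (5.1).*

(d) *For every normal convex piecewise linear-quadratic integrand $f\ge0$ with $f(s,0)=0$, the function $I_f+\delta_V$ is twice epi-differentiable at $0$ relative to $0$.*

*When $N=1$, the qualification in* (c) *is automatic, and these statements are also equivalent to the following.*

(e) *For every normal proper convex integrand $f$ with $f(s,\cdot)$ essentially twice epi-differentiable for a.e. $s$, and every $x_0\in L^p$, the function $I_f+\delta_{x_0+V}$ is essentially twice epi-differentiable whenever it is proper.*

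*Proof.* Proposition 2.2 gives (a)$\Leftrightarrow$(b), and Theorem 5.1 gives (a)$\Rightarrow$(c). By (E1), (c) implies (d). Proposition 5.3 gives (d)$\Rightarrow$(a). For $N=1$, Lemma 1.2 supplies (Q1), Corollary 4.3 gives (a)$\Rightarrow$(e), and (E1) gives (e)$\Rightarrow$(d). $\square$
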